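# Storage Capacity of a Hopfield Model with Optimally Chosen Antisymmetric Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Hopfield model can be improved by adding an antisymmetric matrix, which may depend on the patterns, to the Hebbian synaptic matrix. For $N$ neurons and $\alpha N$ random patterns, we prove that the capacity for error-free storage is exactly $\alpha=1$. For each $\alpha<1$ we construct an antisymmetric part of bounded norm such that, with probability tending to one, the patterns and their negatives are the only fixed points. Under synchronous dynamics each of them attracts a Hamming ball of radius proportional to $N$ within $O(\log\log N)$ steps. For each $\alpha>1$, with probability tending to one, every antisymmetric part leaves a positive fraction of the patterns unstable. For $\alpha<1$ we also find in closed form the largest stability margin attainable with antisymmetric parts of bounded strength. The construction is not a local learning rule, and limit cycles outside the basins are not excluded.

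## I. Introduction

The Hopfield model [1] has two well-known defects as an associative memory. The first is that the stored patterns are not fixed points at any positive loading $\alpha=p/N$. Retrieval with errors is predicted up to $\alpha\approx0.14$ [2], but exact storage of all patterns stops near $p=N/(4\ln N)$ [3]. The second is the abundance of spurious fixed points. Asymmetry of the synapses has long been proposed as a remedy for the second defect [4,5].

Singh [6] examined this proposal for synchronous dynamics, adding to the Hebb matrix an independent Gaussian antisymmetric matrix of strength $k$. He found that an initial overlap $m$ becomes $\mathrm{erf}\big(m/\sqrt{2(\alpha+k^2)}\big)$ after one step. Random asymmetry therefore makes the first defect worse. His simulations at $\alpha=0.1$ also show smaller basins of attraction and slower retrieval. This leaves open whether the loss comes from the antisymmetry of the added term or from its randomness.

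Here we allow any antisymmetric term. Such a term leaves the energy $-\frac12\sum J_{ij}\sigma_i\sigma_j$ of every configuration unchanged. It can move stability from one neuron to another, but it cannot increase the total stability of a pattern.

We find that this redistribution removes both defects at every $\alpha<1$. The patterns become exact fixed points with basins of linear radius, and no spurious fixed point survives. We also find that nothing more is possible for exact storage: at $\alpha>1$ every antisymmetric term fails, however large it is.

The closest earlier results let the symmetric part vary. Unrestricted couplings have capacity $2$ [7]. The pseudo-inverse rule, which replaces the Hebb matrix by another symmetric matrix, has capacity $1$ [8]. Gardner, Gutfreund and Yekutieli [9] prescribed a single number measuring the symmetry and calculated the capacity for strongly diluted networks. That problem was studied further in Refs. [10,11]. Recent work on asymmetric networks [12] concerns the storage of cycles and other dynamical attractors. We know of no earlier determination of the capacity, rigorous or heuristic, when the whole symmetric part is held equal to the Hebb matrix.

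Our construction uses an iteration of the type known as orthogonal approximate message passing [13,14]. The standard analysis does not apply, because the same patterns determine both the linear map and the signs in the nonlinearity. We instead expand in graph matrices [15], adapting the Hermite calculus that Jones and Pesenti [16] developed for vector iterations. The remaining errors are removed by repeated truncation, in the spirit of Lyubarskii and Vershynin [17]. Spurious states are removed by the random matrix of Ref. [6], compressed to the orthogonal complement of the patterns. That step needs a robust form of a theorem of Odlyzko [18], which we prove using the decomposition into compressible and incompressible vectors [19].

Section II defines the model and the iteration and states the estimates we need. Section III states and proves the two theorems, and Section IV discusses them. The estimates are proved in Appendices A, B and C.

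## II. Iterative Construction of the Local Fields

### A. The model

Fix $\alpha>0$ with $\alpha\ne1$, and let $p=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^p$ are the columns of an $N\times p$ matrix $X$ of independent uniform signs. The synaptic matrix and the dynamics are

$$J=J^{\rm s}+A,\qquad J^{\rm s}=\frac{XX^\top-pI}{N},\qquad A^\top=-A,\qquad \sigma\mapsto\mathrm{sgn}(J\sigma).$$

Ties may be resolved in any way. The *stabilities* are $h_i^\mu=\xi_i^\mu(J\xi^\mu)_i$. Their sum does not depend on $A$, so they need no normalization.

The *strength* of $A$ is $\|A\|_F/\sqrt N$. In Ref. [6], $A=kJ^{\rm as}$, where $J^{\rm as}$ is antisymmetric and independent of $X$, with independent $N(0,1/N)$ entries above the diagonal. Its strength tends to $k$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\langle B,B'\rangle=\mathrm{tr}\,B^\top B'$, and $\circ$ for the entrywise product. The functions $f,\varphi,\psi$ below act on matrices entrywise. The letter $G$ denotes a standard Gaussian variable, and $c,C$ denote positive constants independent of $N$. *High probability* means probability tending to one. *Overwhelming probability* means at least $1-\exp(-N^c)$ for large $N$.

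Let $B$ be the taller of the matrices $X$ and $X^\top$. With probability at least $1-e^{-cN}$,

$$\|X\|\le C\sqrt N,\qquad \sqrt N\,\|Bv\|\ge\|Bv\|_1\ge cN\|v\|\quad\text{for all }v. \tag{1}$$

The first bound is standard. The second is the Kashin-type embedding theorem for sign matrices of any fixed aspect ratio different from one [20].

### B. The fields that an antisymmetric part can produce

Write $J^{\rm s}X=X+Z$, so that $Z$ is the crosstalk noise. For an $N\times p$ matrix $Y$, put

$$\mathcal A(Y)=\frac{YX^\top-XY^\top}{N},\qquad \mathcal KY=\mathcal A(Y)X.$$

Then $\mathcal KX=\mathcal KZ=0$, and for every antisymmetric $A$,

$$\langle Y,AX\rangle=\tfrac N2\langle\mathcal A(Y),A\rangle. \tag{2}$$

Hence $\mathcal K$ is self-adjoint and positive semidefinite. Its nonzero eigenvalues are those of the map $A\mapsto\mathcal A(AX)=(AXX^\top+XX^\top A)/N$ on antisymmetric matrices. They are the nonzero sums $\lambda_i+\lambda_j$, $i<j$, of eigenvalues of $XX^\top/N$.

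By the Marchenko–Pastur law, the expected spectral distribution of $\mathcal K$ converges in moments to a compactly supported law $\nu$. A fraction $(1-\alpha)_+$ of the $\lambda_i$ vanish in the limit, so

$$\delta:=\nu\{0\}=\begin{cases}\alpha/2,&\alpha<1,\\ 1-1/(2\alpha),&\alpha>1.\end{cases} \tag{3}$$

### C. The iteration

A *profile* is a $C^2$ function $f\ge0$ with $f,f',f''$ bounded and $\mathbb Ef'(G)=1$. Put

$$f_0=\mathbb Ef(G),\qquad \varphi(u)=f(u)-f_0-u.$$

The Hermite expansion of $\varphi$ starts at degree two. Let $r$ be a polynomial with $\int r\,d\nu=1$, and assume that

$$\theta^2:=\gamma\,\mathrm{Var}f'(G)<1,\qquad\text{where }\gamma=\int(r-1)^2d\nu.$$

By the Gaussian Poincaré inequality, the equation $\alpha\beta^2=1-\gamma\,\mathbb E\varphi(G)^2$ has a positive and a negative root. Choose one of them and iterate from $U_0=Z/\sqrt\alpha$:

$$Y_n=X\circ f(X\circ U_n),\qquad F_n=Y_n-f_0X-U_n,\qquad U_{n+1}=\beta Z+(r(\mathcal K)-1)F_n.$$

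By construction,

$$X\circ Y_n\ge0,\qquad Y_n=f_0X+\beta Z+r(\mathcal K)F_n+(U_n-U_{n+1}). \tag{4}$$

**Proposition 1.** *For fixed $T\ge1$, the following limits hold in probability.*

*(a) $\langle Y_T,X\rangle/Np\to f_0$ and $\langle Y_T,Z\rangle/Np\to\alpha\beta$.*

*(b) The empirical law of the entries of $U_T-U_{T+1}$ converges, with its second moment, to a centered Gaussian law of variance at most $4\theta^{2T}$.*

*(c) For every polynomial $q$, $\|q(\mathcal K)F_T\|_F^2/Np\to\mathbb E\varphi(G)^2\int q^2d\nu$.*

The proof is in Appendix A. To choose the profile, define

$$g(t)=\mathbb E[G-t\mid G>t].$$

This is the mean of the density proportional to $e^{-ts-s^2/2}$ on $s>0$, so $g$ is strictly decreasing.

**Lemma 2.** *Let $t\in\mathbb R$ and $\gamma_t=P(G>t)/P(G\le t)$. There are profiles with $\gamma_t\mathrm{Var}f'(G)<1$ for which $f_0$ is arbitrarily close to $g(t)$ and $1-\gamma_t\mathbb E\varphi(G)^2$ is arbitrarily close to $g(t)g(-t)$.*

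*Proof.* Put $\pi_t=P(G>t)$ and first take $f(u)=(u-t)_+/\pi_t$. Then

$$\mathbb Ef'=1,\qquad \mathrm{Var}f'=1/\gamma_t,\qquad f_0=g(t),\qquad \mathbb Ef^2=(1-tg(t))/\pi_t.$$

The identity $t+\pi_tg(t)=(1-\pi_t)g(-t)$ gives $1-\gamma_t\mathbb E\varphi^2=g(t)g(-t)$. Lowering $t$ slightly in the definition of $f$ makes $\mathrm{Var}f'$ strictly smaller. Now truncate at a high level, mollify, and rescale to restore $\mathbb Ef'=1$. ∎

### D. Uniform estimates

Proposition 1 describes typical entries. Exact fixed points and basins require control of all entries and all small sets of errors.

Consider matrices $B=B(X)$ in which each of the two indices runs over either sites or patterns. Call $B$ *covariant* if its entries are bounded by a fixed power of $N$, and signed permutations of the sites and patterns of $X$ act in the same way on the indices of $B$. Then $\mathbb EB^\top B$ is a multiple of the identity. So is $\mathbb EB$ when both indices are sites.

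For $a=(i,\mu)$, let $X^a$ be $X$ with entry $a$ flipped, and put $\Delta_aB=B(X^a)-B(X)$. Define

$$\Lambda(B)=\sup_{\|M\|_F=1}\Big(\sum_a\langle M,\Delta_aB\rangle^2\Big)^{1/2},\qquad \ell(B)=\max_a\|\Delta_aB\|_F\le\Lambda(B).$$

A covariant $B$ is *regular* if $\Lambda(B)$ and $\|B\|/\sqrt N$ are bounded by a constant with overwhelming probability. A vector is *$d$-sparse* if it has at most $d$ nonzero entries.

**Lemma 3.** *Let $B$ be covariant and $L\ge1$. Suppose that $\Lambda(B)\le L$ except with probability $\omega\le e^{-N^c}$. For large $N$, except with probability $N^4(\omega+e^{-N^{1/4}})$, all $d\ge1$ and all $d$-sparse unit vectors $u,w$ satisfy*

$$\|Bw\|\le C\big(\mathbb E\|B\|_F^2/N\big)^{1/2}+CL(dN)^{1/4},\qquad |u^\top(B-\mathbb EB)w|\le CL(dN)^{1/4}.$$

*Here $C$ depends only on $\alpha$.*

For $\alpha<1$, put $X^+=(X^\top X)^{-1}X^\top$ when the least singular value of $X$ obeys the bound in (1), and $X^+=0$ otherwise. Let $Q=I-XX^+$. With overwhelming probability, $Q$ is the projection onto the orthogonal complement of the patterns.

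**Proposition 4.** *(a) Linear combinations, transposes and products $BB'/\sqrt N$ of regular matrices are regular. The matrices $X$ and $\sqrt NJ^{\rm s}$ are regular, as are $NX^+$ and $\sqrt NQ$ when $\alpha<1$.*

*(b) For fixed $n$, the matrices $U_n,Y_n,F_n$ are regular. For fixed $T\ge1$, $\Lambda(U_T-U_{T+1})\le e^{CT^2}$ with overwhelming probability, where $C$ does not depend on $T$.*

**Proposition 5.** *For $\alpha<1$ and $\varepsilon>0$ there is $c_0>0$ with the following property. Let $W$ be a covariant $N\times p$ matrix with $\Lambda(W)\le L_0$ with overwhelming probability, where $L_0\ge1$ is constant. Suppose that for large $N$,*

$$\mathbb E\sum_a(|W_a|-\varepsilon)_+^2\le c_0L_0^{-64}N^2.$$

*Then there is a regular $V$ such that $X^\top V=0$ and $\|V-W\|_\infty\le5\varepsilon$ with overwhelming probability.*

These three statements are proved in Appendix B. The next one is proved in Appendix C.

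**Lemma 6.** *Let $\alpha<1$ and $\rho_0>0$. There is a constant $k$ such that, for any antisymmetric $A'=A'(X)$, with high probability every fixed point of $J^{\rm s}+A'+kQJ^{\rm as}Q$ lies within Hamming distance $\rho_0N$ of some $\pm\xi^\mu$.*

## III. Results

With $\delta$ as in (3), define $t$ by $P(G>t)=\delta$ and put

$$\kappa(\alpha)=1-\sqrt{\alpha\,\frac{g(t)}{g(-t)}}. \tag{5}$$

Since $t$ has the sign of $1-\alpha$ and $g$ is decreasing, $\kappa(\alpha)>0$ for $\alpha<1$ and $\kappa(\alpha)<0$ for $\alpha>1$. Table I lists some values.

*Table I. Values of Eq. (5).*

| $\alpha$ | 0.1 | 0.2 | 0.5 | 0.9 | 2 |
|---|---|---|---|---|---|
| $\kappa(\alpha)$ | 0.85 | 0.75 | 0.48 | 0.10 | −0.92 |

**Theorem 1.** *Let $\alpha<1$ and $0<\kappa<\kappa(\alpha)$. There are constants $K,\rho>0$ such that, with high probability, some antisymmetric $A$ with $\|A\|\le K$ has all of the following properties.*

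*(a) $h_i^\mu\ge\kappa$ for all $i$ and $\mu$.*

*(b) Every configuration within Hamming distance $\rho N$ of $\pm\xi^\mu$ reaches $\pm\xi^\mu$ in at most $K\log\log N$ synchronous steps.*

*(c) The only fixed points are $\pm\xi^1,\dots,\pm\xi^p$.*

**Theorem 2.** *Let $\alpha\neq1$ and $\kappa>\kappa(\alpha)$. If $\alpha>1$, allow all antisymmetric matrices $A$. If $\alpha<1$, allow those of strength at most an arbitrary fixed $K$. There is $\chi>0$ such that, with high probability, for every allowed $A$ some neuron $i$ has $h_i^\mu<\kappa$ for more than $\chi p$ patterns $\mu$.*

For $\alpha>1$ we may take $\kappa=0$ in Theorem 2. The two theorems therefore show that the capacity is one.

### A. Proof of Theorem 1

*Stability.* Take a polynomial $r$ with $r(0)=0$ and mean one that is close in $L^2(\nu)$ to $\mathbf 1_{\{\lambda>0\}}/(1-\delta)$. Then $\gamma$ is close to $\delta/(1-\delta)=\gamma_t$. By Lemma 2, we can choose $f$ and then $r$ so that $\theta<1$ and, for the positive root $\beta$, the number $1-f_0/\beta$ is as close to $\kappa(\alpha)$ as we wish. Fix these choices and $\varepsilon>0$ so that

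$$1-(f_0+5\varepsilon)/\beta\ge\kappa.$$

Let $W=U_T-U_{T+1}$. Since $W$ is regular, $\|W\|_F^2/N^2$ is uniformly integrable. Proposition 1(b) then gives

$$\limsup_{N\to\infty}N^{-2}\,\mathbb E\sum_a(|W_a|-\varepsilon)_+^2\le C\exp(-c\,\theta^{-2T}),$$

with $c,C$ independent of $T$. This is doubly exponentially small in $T$, whereas $\Lambda(W)\le e^{CT^2}$. For a large fixed $T$, Proposition 5 therefore supplies a matrix $V$.

Write $r(\lambda)=\lambda r_1(\lambda)$ and define the antisymmetric matrices

$$A'=\frac1\beta\Big[\mathcal A\big(r_1(\mathcal K)F_T\big)+VX^+-(VX^+)^\top\Big],\qquad A=A'+kQJ^{\rm as}Q. \tag{6}$$

The constant $k$ is chosen below. Using $X^+X=I$, $X^\top V=0$, $QX=0$ and (4), we get

$$JX=X+Z+\frac{r(\mathcal K)F_T+V}{\beta}=\Big(1-\frac{f_0}{\beta}\Big)X+\frac{Y_T+V-W}{\beta}.$$

As $X\circ Y_T\ge0$ and $\|V-W\|_\infty\le5\varepsilon$, part (a) follows.

*Spurious fixed points.* Suppose that $\sigma$ differs from $\xi=\pm\xi^\mu$ at $d\ge1$ sites, and put $v=\sigma-\xi$. On those sites $v_i=2\sigma_i=-2\xi_i$. If $\sigma$ is a fixed point, then

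$$0\le v^\top J\sigma=v^\top J\xi+v^\top J^{\rm s}v\le-2\kappa d+Cd\,(d/N)^{1/4}.$$

Here we used $v^\top Av=0$ and applied Lemma 3 to $\sqrt NJ^{\rm s}$, which has mean zero. Thus $d>\rho_0N$ for a constant $\rho_0>0$ that does not depend on $k$. Choosing $k$ from Lemma 6 proves (c).

*Basins.* By Proposition 4, $\sqrt N(J^{\rm s}+A')$ is regular. It has zero diagonal and hence mean zero. Given $X$ and unit vectors $u,w$, the variable $u^\top QJ^{\rm as}Qw$ is centered Gaussian with variance at most $2/N$. Apply Lemma 3 to the first matrix, and a union bound over the nets in its proof to the Gaussian term. With high probability,

$$|u^\top Jw|\le C(d/N)^{1/4}\quad\text{for all $d\ge1$ and all $d$-sparse unit vectors }u,w. \tag{7}$$

The case $d=N$ bounds $\|A\|$.

Let $\sigma=\xi+v$ have $d\ge1$ errors, and suppose that there are $d'$ errors after one step. At each of these $d'$ sites, $|(Jv)_i|\ge\kappa$. Apply (7) to the signs of $Jv$ on $m=\min(d,d')$ of them. This gives $\kappa m\le2C(d/N)^{1/4}\sqrt{md}$, so $m\le C'd\sqrt{d/N}$.

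If $d\le\rho N$ with $\rho$ small, this forces $m<d$. Hence

$$d'/N\le C'(d/N)^{3/2}.$$

Iterating, we reach fewer than one error in $O(\log\log N)$ steps. This proves (b). ∎

### B. Proof of Theorem 2

The same iteration, with the kernel and range of $\mathcal K$ exchanged, produces an obstruction.

Apply Lemma 2 at $-t$, where $\gamma_{-t}=(1-\delta)/\delta$, and take the negative root $\beta$. With $\gamma=\gamma_{-t}$, the number $1+\alpha\beta/f_0$ can be made arbitrarily close to

$$1-\frac{\sqrt{\alpha g(t)g(-t)}}{g(-t)}=\kappa(\alpha).$$

Fix $f$ and $b>0$ such that $f_0+\alpha\beta<\kappa f_0-2b$.

Let $\epsilon\in(0,1)$. Choose $r$ of mean one close in $L^2(\nu)$ to $\mathbf 1_{\{0\}}/\delta$. Then $\gamma$ is close to $\gamma_{-t}$ and $\int\lambda^2r^2d\nu$ is small. By (4),

$$\mathcal KY_T=\mathcal Kr(\mathcal K)F_T+\mathcal K(U_T-U_{T+1}).$$

By Proposition 1 and regularity, we can choose $r$ and then $T$ so that $Y=Y_T$ satisfies

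$$\|\mathcal KY\|_F^2\le\epsilon^2N^2,\qquad \langle Y,X+Z\rangle\le\kappa\langle Y,X\rangle-bNp \tag{8}$$

with high probability, and the first bound also holds in expectation. The constants below do not depend on $\epsilon$ or $\chi$.

Call $(i,\mu)$ *bad* if $h_i^\mu<\kappa$. Suppose that for some allowed $A$ every neuron belongs to at most $\chi p$ bad pairs. Let $\Sigma$ be the sum of the Euclidean norms of the rows of $J$. By Cauchy–Schwarz and (1),

$$\sum_{\rm bad}|h_i^\mu|\le C\sqrt\chi\,N\Sigma. \tag{9}$$

We claim that, for small $\chi$,

$$\Sigma\le CN,\qquad |\langle Y,AX\rangle|\le C\sqrt\epsilon\,N^2. \tag{10}$$

For $\alpha<1$, the first bound follows from the bound on the strength. The second follows from (2), since $\frac N2\|\mathcal A(Y)\|_F^2=\langle Y,\mathcal KY\rangle\le C\epsilon N^2$.

For $\alpha>1$, antisymmetry gives $\sum h_i^\mu=\langle X,J^{\rm s}X\rangle\le CN^2$. Applying (1) to each row of $J$, we obtain

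$$cN\Sigma\le\sum|h_i^\mu|\le\sum h_i^\mu+2|\kappa|Np+2\sum_{\rm bad}|h_i^\mu|\le CN^2+C\sqrt\chi\,N\Sigma.$$

So $\Sigma\le CN$ for small $\chi$, and the row norms of $A$ also sum to at most $CN$. By Lemma 3 with $d=1$, every row of $\mathcal KY=\mathcal A(Y)X$ has norm at most $C\epsilon\sqrt N$. By (1), every row of $\mathcal A(Y)$ then has norm at most $C\epsilon$. Equation (2) completes the proof of (10).

Finally, $\langle Y,JX\rangle=\sum(X\circ Y)_{i\mu}h_i^\mu$, and the weights $(X\circ Y)_{i\mu}$ lie in $[0,\sup f]$. Equations (8)–(10) give

$$\kappa\langle Y,X\rangle-C\sqrt\chi\,N^2\le\langle Y,JX\rangle\le\kappa\langle Y,X\rangle-bNp+C\sqrt\epsilon\,N^2.$$

This is impossible for small $\chi$ and $\epsilon$. All the events used depend on $X$ alone, so the conclusion holds for every allowed $A$ at once. ∎

## IV. Summary and Discussions

With its energy function left unchanged, the Hopfield model can store $\alpha N$ random patterns exactly when $\alpha<1$, and cannot when $\alpha>1$. The antisymmetric part alone thus recovers half of the unrestricted capacity. Below the threshold it also provides linear basins and fast retrieval, and it removes every spurious fixed point.

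At the loading $\alpha=0.1$ simulated in Ref. [6], a random antisymmetric part leaves a positive fraction of the stabilities negative. A suitably chosen one raises all of them above $0.84$ for large $N$. Equation (6) also shows what is useful in the random term. Its compression to the orthogonal complement of the patterns destroys spurious fixed points and adds no noise to the fields at the patterns. The whole matrix is computed with one inversion and $O(\log N)$ matrix products.

Several questions remain open. We have not treated $\alpha=1$ or optimized the radius $\rho$, for which the proof gives a very small value. Trajectories starting outside the basins may end in limit cycles. For $\alpha<1$, the optimality of $\kappa(\alpha)$ is proved only at bounded strength, although the capacity threshold needs no such restriction.

## Appendix A: Determination of the Limiting Fields

### 1. Diagrams

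A *diagram* $\Gamma$ is a finite simple bipartite graph whose vertices are of site type or pattern type. It has two ordered roots. The other vertices are called *inner*, and none of them is isolated. Let $n_v=N$ or $p$ according to the type of $v$, and define

$$M_\Gamma(a,b)=\prod_{v\ \rm inner}n_v^{-1/2}\ \sum_{\phi}\ \prod_{e\in\Gamma}X_{\phi(e)}.$$

The sum is over labelings that are injective on each type and send the roots to $a,b$.

Distinct monomials in the signs are orthonormal. Hence nonisomorphic diagrams with the same root types give orthogonal entries, and $\mathbb EM_\Gamma(a,b)^2\to|\mathrm{Aut}\,\Gamma|$ whenever $a,b$ are admissible root labels. Automorphisms fix the roots.

Write $B\simeq B'$ if $\mathbb E\|B-B'\|_F^2=o(N^2)$. By hypercontractivity, each $L^q$ norm of a bounded-degree polynomial in the signs is at most a constant times its $L^2$ norm. For the polynomial matrices below, $\simeq$ is therefore preserved under multiplication by $X/\sqrt N$ or its transpose. It is also preserved under entrywise products of $N\times p$ matrices, whose entries are identically distributed.

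Call a diagram *prime* if:

- its roots are a site and a pattern, are not adjacent, and have positive degree;
- its inner vertices induce a connected graph.

Expanding $XX^\top X$ shows that $Z\simeq\sqrt\alpha M_P$, where $P$ is the path with three edges. This diagram is prime.

### 2. Prime diagrams are Gaussian

Let $\Gamma$ be prime, and let $\Pi$ be a union of primes glued at their roots. Expand $M_\Gamma\circ M_\Pi$ according to which inner labels of the two factors coincide. Doubled edges disappear.

If $m$ pairs of vertices are merged and $m_0$ of the merged vertices become isolated, the resulting diagram has a coefficient of order $N^{-(m-m_0)/2}$. Only terms with $m=m_0$ survive. In such a term, two merged vertices have the same neighbors. By connectedness, the merging is then either empty or an isomorphism of $\Gamma$ onto one of the primes of $\Pi$. If $\Pi$ contains $s$ copies of $\Gamma$, we get

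$$M_\Gamma\circ M_\Pi\simeq M_{\Pi\cup\Gamma}+s\,|\mathrm{Aut}\,\Gamma|\,M_{\Pi\setminus\Gamma}. \tag{A1}$$

This is the Hermite recursion for independent variables $G_\Gamma\sim N(0,|\mathrm{Aut}\,\Gamma|)$. So, up to $\simeq$, a union of primes is the corresponding product of Hermite polynomials. Entrywise multiplication by $X$ adds the edge between the roots.

If both roots of a diagram have positive degree, the average of its entries has $L^2$ norm $O(1/N)$, by orthogonality. Thus the joint empirical moments of the entries of $X$ and of finitely many prime matrices converge in probability. The limits are the moments of a uniform sign $x$ and the variables $G_\Gamma$, all independent. These moments determine the law.

Let $u$ belong to the closed linear span of the $G_\Gamma$. Say that $U$ *has limit* $u$ if, for each $\epsilon>0$, there are finitely many coefficients with

$$\Big\|u-\sum c_\Gamma G_\Gamma\Big\|_{L^2}\le\epsilon,\qquad \Big\|U-\sum c_\Gamma M_\Gamma\Big\|_F\le\epsilon N\ \text{ with high probability}.$$

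The joint empirical law of $X$ and finitely many such matrices converges, with second moments, to the law of $x$ and their limits. In particular, $Z$ has limit $z=\sqrt\alpha\,G_P$, of variance $\alpha$.

### 3. The action of $\mathcal K$

Call a diagram *thick* if it consists of at least three pieces glued at the roots, each a prime or the edge between the roots. Both roots then have degree at least three.

Let $\Theta$ be thick. Attach paths of lengths $j$ and $l$ to its roots, take their free ends as the new roots, and call the resulting matrix $M_{j,l}$. Let $n,n'\in\{N,p\}$ be the label ranges of its second root and of the opposite type. Let $\tilde X$ be whichever of $X,X^\top$ can multiply it on the right. We claim that

$$M_{j,l}\frac{\tilde X}{\sqrt N}\simeq\sqrt{\frac nN}\,M_{j,l+1}+\mathbf 1_{\{l\ge1\}}\frac{n}{\sqrt{Nn'}}\,M_{j,l-1}. \tag{A2}$$

In the product, the second root becomes an inner vertex $v$ joined to a new root. There are three cases.

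- The new root has an unused label. This gives the first term.
- It has the label of an inner vertex $w$. This leaves a spare factor $n_w^{-1/2}$, so the term is negligible unless $v$ becomes isolated. That happens exactly when $l\ge1$ and $w$ is the neighbor of $v$ on the path. It gives the second term.
- It has the label of the first root. Then $v$ does not become isolated. This contributes only diagonal entries, bounded in $L^2$, which are negligible.

The same rule holds on the left, and its coefficients do not depend on $\Theta$. Since $\mathcal KY=(YX^\top X-XY^\top X)/N$, every polynomial $q$ satisfies

$$q(\mathcal K)M_\Theta\simeq c(q)M_\Theta+\big(\text{a combination of the $M_{j,l}$ or their transposes, with }j+l>0\big). \tag{A3}$$

The diagrams in the bracket are prime, because an old root is now inner and connects all the pieces. None of them is $P$.

To identify $c(q)$, replace $M_\Theta$ by an independent sign matrix $X'$, drawn as a marked edge that cannot cancel. This edge prevents an old root from becoming isolated, so (A2) holds with the same coefficients. For $j+l>0$, the resulting $N\times p$ matrices are orthogonal to $X'$ in expectation. Hence

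$$c(q)=\lim\frac{\mathbb E\langle X',q(\mathcal K)X'\rangle}{Np}=\lim\frac{\mathbb E\,\mathrm{tr}\,q(\mathcal K)}{Np}=\int q\,d\nu.$$

By Subsection 2, the normalized inner product of a prime matrix and a thick matrix tends to zero. Apply (A3) to $q^2$ and use self-adjointness. For any combination $F$ of thick matrices, this gives

$$\|q(\mathcal K)F\|_F^2=\Big(\int q^2d\nu\Big)\|F\|_F^2+o(N^2)\quad\text{in probability}. \tag{A4}$$

Moreover, if $\int q\,d\nu=0$, then $q(\mathcal K)F$ has a limit orthogonal to $z$.

Since $\|\mathcal K\|\le C$ with high probability, both conclusions extend to any $F$ that, for every $\epsilon$, lies within Frobenius distance $\epsilon N$ of a fixed combination of thick matrices with high probability.

### 4. Proof of Proposition 1

Suppose that $U_n$ has a limit $u_n$ of variance one, as $U_0$ does. In $F_n=X\circ\varphi(X\circ U_n)$, replace $U_n$ by a nearby combination $U'$ of primes with unit variance. The error is small because $\varphi$ is Lipschitz. Next replace $\varphi$ by a long partial sum of its Hermite series. This error is small by convergence of the empirical law and all its moments.

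By (A1), $X\circ\mathrm{He}_m(X\circ U')$ is, up to $\simeq$, a combination of unions of $m$ primes, with the root edge added when $m$ is even. For $m\ge2$ these diagrams are thick. So Subsection 3 applies to $F_n$ and to differences of such matrices.

It follows that $U_{n+1}$ has a limit $u_{n+1}$ with

$$\mathbb Eu_{n+1}^2=\alpha\beta^2+\gamma\,\mathbb E\varphi(G)^2=1,\qquad \mathbb Eu_{n+1}z=\alpha\beta.$$

This completes the induction. Part (c) is now (A4). Part (a) follows from $\mathbb Ef(xu_T)=f_0$ and from Gaussian integration by parts, which gives $\mathbb E[xz\,f(xu_T)]=\alpha\beta$.

For (b), let $c_m$ be the normalized Hermite coefficients of $\varphi$, and put $\varrho=\mathbb Eu_nu_{n-1}$. By (A4),

$$\mathbb E(u_{n+1}-u_n)^2=2\gamma\sum_mc_m^2(1-\varrho^m)\le2\gamma(1-\varrho)\sum_mmc_m^2=\theta^2\,\mathbb E(u_n-u_{n-1})^2.$$

Since $\mathbb E(u_1-u_0)^2\le4$, the claim follows. ∎

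## Appendix B: Derivation of the Uniform Estimates

An event of overwhelming probability also holds simultaneously at $X$ and at all the $X^a$ with overwhelming probability. We use this without further comment.

### 1. Proof of Lemma 3

Let $y_1,\dots,y_m$ be polynomially bounded functions of $X$, one of which is zero. Write $y^a=y(X^a)$. Suppose that

$$\mathcal V:=\max_j\sum_a(y_j-y_j^a)_+^2\le L^2$$

except with probability $\omega$. Put $\Phi=\max_j(y_j-\mathbb Ey_j)\ge0$.

We bound $\mathbb E\Phi$ by an entropy dissipation argument of the kind used in Ref. [21]. Consider the semigroup with generator $\sum_a\Delta_a$. Its Dirichlet form is

$$\mathcal E(u,y)=\sum_a\mathbb E(u-u^a)_+(y-y^a).$$

Let $u_j(s)$ be the image at time $s$ of the indicator that $j$ is the first maximizer, omitting indicators that vanish identically. Then $\sum_ju_j=1$ and

$$\mathbb E\Phi=\int_0^\infty\sum_j\mathcal E(u_j(s),y_j)\,ds.$$

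Put $H(s)=\sum_j\mathrm{Ent}\,u_j(s)$ and $I=-H'=\sum_j\mathcal E(u_j,\log u_j)$. We have $H(0)\le\log m$, and the modified logarithmic Sobolev inequality on the cube gives $H\le I$. Since $\log(u/u')\ge(u-u')/u$, Cauchy–Schwarz bounds the integrand by $\sqrt{I\,\mathbb E\mathcal V}$. Also $\int\sqrt I\le\int I/\sqrt H\le2\sqrt{\log m}$. Thus $\mathbb E\Phi\le3L\sqrt{\log m}$ for large $N$.

Now let $s$ be at least a median of $\Phi$. The Poincaré inequality for $\min\{(\Phi-s)_+,4L\}$ gives

$$8L^2P(\Phi>s+4L)\le\tfrac12L^2P(\Phi>s)+8L^2Np\,\omega.$$

Iterating $\lceil N^{1/4}\rceil$ times shows that $\Phi\le CL(\sqrt{\log m}+N^{1/4})$, except with probability $e^{-N^{1/4}}+2Np\,\omega$.

Apply this to the functions $\|Bw\|$ and $\pm u^\top Bw$, with $u,w$ in $\frac14$-nets of the unit spheres on supports of size at most $d$. These functions have $\mathcal V\le\Lambda(B)^2$. For $d\le N+p$, their number satisfies

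$$\log m\le Cd\log\big(e(N+p)/d\big)\le C\sqrt{dN}.$$

Covariance gives $\mathbb E\|Bw\|^2\le C\,\mathbb E\|B\|_F^2/N$. Passing from the nets to the spheres and taking a union bound over $d$ proves the lemma. ∎

### 2. Proof of Proposition 4

We use two rules. The first is the product rule

$$\Lambda(BB')\le\Lambda(B)\|B'\|+\|B\|\Lambda(B')+C\sqrt N\,\Lambda(B)\,\ell(B'). \tag{B1}$$

Its last term comes from $\Delta_aB\,\Delta_aB'$. Indeed, $|\langle M,\Delta_aB\,\Delta_aB'\rangle|\le\ell(B')\|(\Delta_aB)^\top M\|_F$. Applying the definition of $\Lambda$ to each entry gives $\sum_a\|(\Delta_aB)^\top M\|_F^2\le CN\Lambda(B)^2\|M\|_F^2$.

For the second rule, consider the array $\big((\Delta_aB_b)^2\big)_{a,b}$. Its row sums are at most $\ell(B)^2$ and its column sums are at most $\Lambda(B)^2$. By the Schur test, its norm is at most $\ell(B)\Lambda(B)$. Taylor's formula then gives

$$\ell(\tilde B)\le C(1+\ell(B)),\qquad \Lambda(\tilde B)\le C\big(1+\Lambda(B)+\ell(B)\Lambda(B)\big). \tag{B2}$$

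Here $\tilde B=\psi(B)$ with $\psi',\psi''$ bounded, or $\tilde B=X\circ f(X\circ B)$. In the second case, the explicit dependence on $X_a$ adds a bounded term at the entry $a$ only.

(a) Closure under products follows from (B1), and $\Lambda(X)=2$. It remains to treat the inverse of $O=X^\top X/N$ for $\alpha<1$. By (B1), $\Lambda(O)\le C/\sqrt N$. By (1) and the resolvent identity, $\ell(O^{-1})\le C/\sqrt N$. Now use

$$\Delta_a(O^{-1})=-O^{-1}\big[(\Delta_aO)O^{-1}+\Delta_aO\,\Delta_a(O^{-1})\big].$$

The estimates that prove (B1) give $\Lambda(O^{-1})\le C/\sqrt N$. Hence $NX^+$ and $\sqrt NQ$ are regular.

(b) The iterates up to step $T+1$ are obtained from $X$ by $O(T)$ operations. These are linear combination, transposition, multiplication by $X/\sqrt N$ or its transpose, and $B\mapsto X\circ f(X\circ B)$.

Suppose that all matrices obtained so far satisfy, with overwhelming probability,

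$$\|B\|_F\le sN,\qquad \ell(B)\le s,\qquad \Lambda(B)\le L,$$

where $1\le s\le L$. By Lemma 3, $\|B\|\le CL\sqrt N$. The same lemma with $d=1$ shows that, for large $N$, every row and column of $B$ has norm at most $Cs\sqrt N$.

Since $\Delta_aX$ has only one nonzero entry, multiplication by $X/\sqrt N$ or its transpose then gives $\ell\le Cs$. By (B1), it also gives $\Lambda\le CL$. Together with (B2), this shows that one operation replaces $(s,L)$ by at most $(Cs,CsL)$. After $O(T)$ operations, $s\le e^{CT}$ and $L\le e^{CT^2}$. ∎

### 3. Proof of Proposition 5

Constants here depend only on $\alpha$ and $\varepsilon$. Choose an odd $C^2$ function $\psi$ that vanishes on $[-\varepsilon,\varepsilon]$, with $0\le\psi'\le1$, $\psi''$ bounded and $|\psi(s)-s|\le2\varepsilon$.

Put $D=\psi(W)$. By (B2) and the hypothesis,

$$\Lambda(D)\le L:=CL_0^2,\qquad \mathbb E\|D\|_F^2\le\eta^2N^2,\qquad\text{where }\eta:=\sqrt{c_0}\,L_0^{-32}.$$

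Set $\zeta=\eta^{1/4}$ and $L_*=C_2L^2$, with $C_2$ chosen below. We take $c_0$ last, so small that $\zeta$ is small and $\zeta L_*^2\le1$.

Write $\mathbb EQ=\tau I$, where $\tau\to1-\alpha$, and let $\bar Q=Q/\tau-I$. By Proposition 4 and Lemma 3, with overwhelming probability,

$$\|\bar Q\|\le C,\qquad \Lambda(\bar Q)\le C/\sqrt N,\qquad |u^\top\bar Qw|\le C\zeta\quad\text{for $\eta N$-sparse unit vectors }u,w. \tag{B3}$$

Starting from $R_0=0$ and $\Omega_0=\emptyset$, define

$$S_n=D-\bar QR_n,\qquad R_{n+1}=\psi(S_n),\qquad \Omega_{n+1}=\{b:|S_{n,b}|>\varepsilon\}.$$

For $n\le n_*=\lceil\ln N\rceil$, these matrices are covariant with a common polynomial bound, since $\|R_n\|_F\le C^n\|D\|_F$ for every $X$.

*Convergence.* By Lemma 3, all columns of $D$ have norm at most $\Upsilon=C\eta\sqrt N$. We show by induction that each column of $\Omega_n$ has at most $\eta N/2$ elements, and each column of $R_n$ has norm at most $2\Upsilon$.

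Given this at step $n$, a column of $S_n$ has norm at most $C\eta\sqrt N$. At most $C\eta^2N\le\eta N/2$ of its entries exceed $\varepsilon$ in absolute value. By (B3), its norm on those entries is at most $\Upsilon+2C\zeta\Upsilon\le2\Upsilon$. This completes the induction.

Consecutive differences $R_{n+1}-R_n$ thus have $\eta N$-sparse columns. By (B3), the norm of each such column shrinks by a factor $C\zeta\le1/e$ per step. Hence $\|R_{n_*+1}-R_{n_*}\|_\infty\le\varepsilon$ for large $N$.

Take $V=QR_{n_*}/\tau$. Then $X^\top V=0$, and

$$V-W=(R_{n_*}-R_{n_*+1})+(\psi(S_{n_*})-S_{n_*})+(D-W).$$

This gives $\|V-W\|_\infty\le5\varepsilon$.

*Regularity.* Define the Taylor remainder $E^{n+1}$ by

$$\Delta_aR_{n+1}=\psi'(S_n)\circ\Delta_aS_n+E_a^{n+1},\qquad E^0=0. \tag{B4}$$

The first term is supported on $\Omega_{n+1}(X)$. The remainder is supported on $\Omega^a=\Omega_{n+1}(X)\cup\Omega_{n+1}(X^a)$, and $|E^{n+1}_{ab}|\le C(\Delta_aS_{n,b})^2$. Regarding $E^n$ as an $Np\times Np$ matrix, we prove by induction that

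$$\ell(R_n)\le2L,\qquad \|E^n\|\le C_1L^2,\qquad \Lambda(R_n)\le L_*. \tag{B5}$$

Assume (B5) at step $n$. The column bounds above show that $\mathbb E\|R_n\|_F^2$ and $\mathbb E\|S_n\|_F^2$ are at most $C\eta^2N^2$. Lemma 3 gives $\|R_n\|\le CL_*\sqrt N$. By (B1), both $\Lambda(\bar QR_n)$ and $\Lambda(S_n)$ are at most $CL_*$.

Lemma 3 now bounds every row of $S_n$ by $C\eta\sqrt N$. So the rows of $\Omega^a$, like its columns, have at most $\eta N$ elements. Apply Lemma 3 to $R_n$ with $d=\eta N$. For every $M$ supported on some $\Omega^a$, it gives

$$\|MR_n^\top\|_F\le C\zeta L_*\sqrt N\,\|M\|_F. \tag{B6}$$

Write $\Delta_a(\bar QR_n)=\bar Q(X^a)\Delta_aR_n+(\Delta_a\bar Q)R_n$. By (B3) and (B6), its restriction to $\Omega^a$ has Frobenius norm at most $C\zeta L_*$. Hence

$$\ell(R_{n+1})\le L+C\zeta L_*\le2L.$$

Next, bound $(\Delta_aS_{n,b})^2$ by $2(\Delta_aD_b)^2+2(\Delta_a(\bar QR_n)_b)^2$, and keep only $b\in\Omega^a$. The second array then has row sums at most $C\zeta^2L_*^2$ and column sums at most $CL_*^2$. The Schur test, applied to each array, gives

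$$\|E^{n+1}\|\le C(L^2+\zeta L_*^2)\le C_1L^2$$

for a suitable $C_1$ independent of $C_2$.

It remains to bound the first term of (B4). Let $M$ be supported on $\Omega_{n+1}$ with $\|M\|_F\le1$. We estimate $\big(\sum_a\langle M,\cdot\rangle^2\big)^{1/2}$ for the four parts of $\Delta_aS_n$.

- The part $\Delta_aD$ contributes at most $L$.
- The part $(\Delta_a\bar Q)R_n$ contributes at most $C\zeta L_*$, by (B3) and (B6).
- The part $\Delta_a\bar Q\,\Delta_aR_n$ contributes at most $C\ell(R_n)\le2CL$, as in (B1).
- For $\bar Q\Delta_aR_n$, split $\bar QM$ into its parts on and off $\Omega_n$. The first has norm at most $C\zeta$ by (B3), and contributes $C\zeta L_*$. The second pairs only with $E^n$, by (B4), and contributes $CC_1L^2$.

Adding $\|E^{n+1}\|$, we get $\Lambda(R_{n+1})\le C(1+C_1)L^2$. This is at most $L_*$ once $C_2$ is large, which proves (B5).

Each step multiplies the exceptional probability by a fixed power of $N$ and adds $N^Ce^{-N^{1/4}}$. All constants, and the threshold on $N$, are uniform in $n$. After $n_*$ steps the probability is therefore still overwhelming. Thus $R_{n_*}$ is regular, and so is $V$. ∎

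## Appendix C: Elimination of the Distant Fixed Points

We prove Lemma 6, working on the event (1).

### 1. Configurations near the span of the patterns

We first show that, for some $\epsilon>0$, with high probability every configuration with $\|Q\sigma\|\le\epsilon\sqrt N$ is within Hamming distance $\rho_0N$ of some $\pm\xi^\mu$.

Put $\Psi(v)=N^{-1/2}\big\||Xv|-\mathbf 1\big\|$, with the absolute value taken entrywise. This function is $C$-Lipschitz. For $\sigma$ as above, $v=X^+\sigma$ satisfies $\|v\|\le C_0$ and $\Psi(v)\le\epsilon$.

If $v$ is within $b$ of a signed coordinate vector, then $\|\sigma\mp\xi^\mu\|\le(\epsilon+Cb)\sqrt N$. This suffices when $b$ and $\epsilon$ are small. Fix such a $b$. Let $\mathcal B$ be the set of $v$ with $\|v\|\le C_0$ that are at distance at least $b$ from all signed coordinate vectors. We must bound $\Psi$ below on $\mathcal B$.

For fixed $v\in\mathcal B$, an entry $y$ of $Xv$ satisfies

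$$\mathbb E(y^2-1)^2\ge(\|v\|^2-1)^2+2\|v\|^2\big(\|v\|^2-\|v\|_\infty^2\big)\ge c.$$

Its higher moments are bounded, so the Paley–Zygmund inequality gives $P\big(\big||y|-1\big|\ge c\big)\ge c$. By independence of the rows, $P(\Psi(v)\le c_1)\le e^{-c_1N}$ for some $c_1>0$.

The vectors of $\mathcal B$ within $\eta$ of an $\eta N$-sparse vector have a $4\eta$-net, inside that set, of size $\exp(C\eta\log(1/\eta)N)$. For a small fixed $\eta$, a union bound gives $\Psi\ge c_1/2$ on all of them.

For any other $v\in\mathcal B$, delete its $\lfloor\eta N\rfloor$ largest coordinates. What remains has norm at least $\eta$ and entries $O(N^{-1/2})$. Conditioning on the signs that multiply the deleted coordinates, the Berry–Esseen theorem gives

$$P\big(\big||y|-1\big|\le s\big)\le Cs/\eta+o(1).$$

If $\Psi(v)\le C\epsilon$, then at least $(1+\alpha)N/2$ rows have $\big||y|-1\big|\le C'\epsilon$. This has probability at most $2^N(C\epsilon/\eta)^{(1+\alpha)N/2}$. These vectors have an $\epsilon$-net, inside their set, of size $(3C_0/\epsilon)^{\alpha N}$. Since $(1+\alpha)/2>\alpha$, the union bound tends to zero for small $\epsilon$. Thus $\Psi>\epsilon$ on $\mathcal B$.

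### 2. Configurations far from the span

Every fixed point satisfies

$$\|J\sigma\|_1=\sigma^\top J\sigma=\sigma^\top J^{\rm s}\sigma\le C_3N.$$

This $\ell^1$ ball is covered by $8^N$ Euclidean balls of radius $C_3\sqrt N$. To see this, round each coordinate toward zero to a multiple of $C_3$, which leaves at most $2^N\binom{2N}{N}$ possibilities.

Condition on $X$, and fix $\sigma$ such that $w=Q\sigma$ has norm greater than $\epsilon\sqrt N$. Then $J\sigma$ is a fixed vector plus the Gaussian vector $kQJ^{\rm as}w$, whose covariance is

$$\frac{k^2}{N}\big(\|w\|^2Q-ww^\top\big).$$

This Gaussian vector is isotropic on a subspace of dimension $N-p-1$, with standard deviation at least $k\epsilon$ in each direction. By the bound on its density, each covering ball has probability at most $(C/k\epsilon)^{N-p-1}$.

Summing over the balls and the configurations gives $16^N(C/k\epsilon)^{N-p-1}$. This tends to zero for a large constant $k$. Together with Subsection 1, it proves Lemma 6. ∎
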